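\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{prp}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}

\newcommand{\U}{{\mathcal{U}}}
\newcommand{\V}{{\mathcal{V}}}
\newcommand{\W}{{\mathcal{W}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\LARGE\bf A Short Proof of the Optimal Rate for\\ Generalized Alternating Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of generalized alternating projections has three relaxation
parameters. For two linear subspaces with a given Friedrichs angle and
unknown relative dimensions, F\"alt and Giselsson found the best linear
convergence rate and showed that exactly one choice of parameters attains it.
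In this paper, we give a short and self-contained proof of their theorem.
Optimality and uniqueness follow from bounding one $2\times2$ determinant from
above and below by the same number. Attainment is read off from the
eigenvector equation. The proof uses no canonical form for the two
projections, and it has no cases for the dimensions or the parameters.
\end{abstract}

\section{Introduction}

The speed of projection methods for two linear subspaces is governed by the
Friedrichs angle $\theta_F$. Alternating projections has the rate
$\cos^2\theta_F$, see~\cite{Deutsch}, and Douglas--Rachford splitting has the
rate $\cos\theta_F$~\cite{BauschkeDR}. Both belong to the three-parameter
family of generalized alternating projections (GAP), in which several
one-parameter subfamilies were optimized in~\cite{BauschkeOpt}.

F\"alt and Giselsson~\cite{FG17} optimized over the whole family. They
obtained the rate $(1-\sin\theta_F)/(1+\sin\theta_F)$, and proved that every
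other choice of parameters is slower in the worst case if it is not known
which subspace has the larger dimension. They later gave a more explicit
formulation of this statement in~\cite[Thm.~3]{FG21}. Peng and
Yin~\cite{PengYin} optimized the two inner parameters when the largest
principal angle is also known, and a larger family of methods was analyzed
in~\cite{LWZ}.

In this paper, we give a simpler proof of the theorem of F\"alt and Giselsson.
The main observation concerns the GAP operator $S$ on the plane where the
Friedrichs angle is attained. The determinant of $I-S$ on this plane is
$\sin^2\theta_F$ times the product of two numbers, and each of these numbers
is an eigenvalue of $I-S$ for one ordering of the dimensions. A bound on the
rate therefore bounds the determinant from both sides. At the optimal rate the
two bounds meet, and the case of equality gives the parameters.

Two of the ideas come from other settings. Bounding the roots of a
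characteristic polynomial through its value at $1$ is the device used for
first-order methods by Arjevani, Shalev-Shwartz and
Shamir~\cite[Lemmas~6 and~15]{ASS}. Our proof of attainment adapts Young's
eigenvalue relation for successive over-relaxation~\cite{Young} to
projections; the link between GAP and two-block relaxation is described
in~\cite{PengYin}. We prove what we need of both ideas. Apart from elementary
linear algebra, only the spectral radius formula is used without proof.

\section{Preliminaries}

Throughout, $\U$ and $\V$ are linear subspaces of $\mathbb{R}^n$, neither of
which contains the other, and $\W:=(\U\cap\V)^\perp$. We write $P_\U$ for the
orthogonal projection onto $\U$. The spectrum, spectral radius and operator
norm of a matrix $A$ are $\sigma(A)$, $\rho(A)$ and $\norm{A}$. Eigenvectors
are taken in $\mathbb{C}^n$, with the Hermitian inner product.

\begin{defin}\label{def:angle}
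The \emph{Friedrichs angle} $\theta_F\in(0,\pi/2]$ is given by
\[
\cos\theta_F:=\max\{\langle u,v\rangle \mid
u\in\U\cap\W,\ v\in\V\cap\W,\ \norm{u}=\norm{v}=1\}.
\]
We abbreviate $c:=\cos\theta_F$ and $s:=\sin\theta_F$.
\end{defin}
This is the smallest non-zero principal
angle~\cite[Prop.~3.3]{BauschkeOpt}, which is how it is introduced
in~\cite{FG17}.

\begin{fact}\label{fct:angle}
Both $P_\U$ and $P_\V$ map $\W$ into itself, and
$\norm{P_\U v}\le c\norm{v}$ for all $v\in\V\cap\W$. Moreover, there are
linearly independent $u\in\U$ and $v\in\V$ with
\begin{equation}\label{eq:pair}
P_\U v=cu,\qquad P_\V u=cv.
\end{equation}
\end{fact}
\begin{pf}
The projections are symmetric and fix $\U\cap\V$, so they preserve $\W$. For
$v\in\V\cap\W$ we thus have
$\norm{P_\U v}^2=\langle P_\U v,v\rangle\le c\norm{P_\U v}\norm{v}$.
A maximizing pair in Definition~\ref{def:angle} is independent since
$0\le c<1$, and it satisfies $\norm{P_\U v-cu}^2=\norm{P_\U v}^2-c^2\le0$.
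By symmetry, $P_\V u=cv$.
\end{pf}

\begin{defin}
A matrix $A$ is \emph{linearly convergent with rate} $\mu\in(0,1)$ if
$\norm{A^k-A^\infty}=O(\mu^k)$ for some matrix $A^\infty$. We let $\gamma(A)$
be the largest modulus in $\sigma(A)\setminus\{1\}$, or $0$ if this set is
empty.
\end{defin}

\begin{fact}\label{fct:rate}
If $\rho(A)<\mu$, then $\norm{A^k}\le\mu^k$ for all large $k$. If $A$ is
linearly convergent with rate $\mu$, then $\gamma(A)\le\mu$.
\end{fact}
\begin{pf}
The first claim follows from $\norm{A^k}^{1/k}\to\rho(A)$. For the second,
every eigenvalue satisfies
$|\lambda-1||\lambda|^k\le\norm{A^{k+1}-A^k}=O(\mu^k)$.
\end{pf}

\section{Optimal parameters for GAP}

With the relaxed projections $P_\U^{a}:=(1-a)I+aP_\U$, the GAP iteration is
$x^{k+1}=Sx^k$, where
\begin{equation}\label{eq:GAP}
S:=(1-\alpha)I+\alpha T,\qquad T:=P_\U^{\alpha_2}P_\V^{\alpha_1}.
\end{equation}
We begin with the two eigenvalues that belong to the Friedrichs angle. Only a
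sum and a product are needed.

\begin{prp}\label{prp:plane}
For all real $\alpha,\alpha_1,\alpha_2$, the operator $S$ has eigenvalues
$\lambda_1,\lambda_2$ with
\begin{align}
(1-\lambda_1)+(1-\lambda_2)&=\alpha(\alpha_1+\alpha_2-\alpha_1\alpha_2c^2),
\label{eq:sum}\\
(1-\lambda_1)(1-\lambda_2)&=(\alpha\alpha_1)(\alpha\alpha_2)s^2.
\label{eq:prod}
\end{align}
\end{prp}
\begin{pf}
Both projections preserve the plane spanned by the vectors in~\eqref{eq:pair}.
In the basis $(u,v)$, the restriction of $T$ to this plane is
\[
T_F=\begin{pmatrix}1&\alpha_2c\\0&1-\alpha_2\end{pmatrix}
\begin{pmatrix}1-\alpha_1&0\\\alpha_1c&1\end{pmatrix}.
\]
It has trace $2-\alpha_1-\alpha_2+\alpha_1\alpha_2c^2$ and determinant
$(1-\alpha_1)(1-\alpha_2)$, so
$\det(I-T_F)=1-\operatorname{tr}T_F+\det T_F=\alpha_1\alpha_2s^2$.
Now use $I-S=\alpha(I-T)$.
\end{pf}

The parameters and the rate found in~\cite{FG17} are
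\begin{equation}\label{eq:optpar}
\alpha=1,\qquad \alpha_1=\alpha_2=\alpha^*:=\frac{2}{1+\sin\theta_F}
\end{equation}
and
\[
\gamma^*:=\frac{1-\sin\theta_F}{1+\sin\theta_F}.
\]
The first half of the result says that this rate is attained for every pair of
subspaces.

\begin{thm}[{\cite[Thms.~1 and~3]{FG17}}]\label{thm:rate}
With the parameters~\eqref{eq:optpar}, we have $\gamma(S)=\gamma^*$, and the
fixed-point set of $S$ is $\U\cap\V$. For each $\mu\in(\gamma^*,1)$ there is
an $N$ such that
\[
\norm{S^k-P_{\U\cap\V}}\le\mu^k\qquad\text{for all }k\ge N.
\]
In particular, $S$ is linearly convergent with rate $\mu$, and
$\norm{x^k-P_{\U\cap\V}x^0}\le\mu^k\norm{x^0}$ for $k\ge N$.
\end{thm}
Appendix~\ref{app:rate} contains the proof.

The second half says that no other parameters do as well for both orderings of
the dimensions. As in~\cite[Thm.~3]{FG21}, we express this by applying the
same parameters to two problems.

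\begin{ass}\label{ass:pairs}
The pairs $(\U_1,\V_1)$ and $(\U_2,\V_2)$, which may coincide, have the same
Friedrichs angle $\theta_F<\pi/2$ and satisfy
\[
\U_1\cap\V_1^\perp\ne\{0\},\qquad \V_2\cap\U_2^\perp\ne\{0\}.
\]
\end{ass}
By counting dimensions, the two displayed conditions hold whenever
$\dim\U_1>\dim\V_1$ and $\dim\U_2<\dim\V_2$.

\begin{thm}[{cf.~\cite[Thm.~2]{FG17}}]\label{thm:unique}
Under Assumption~\ref{ass:pairs}, let $S_1$ and $S_2$ be the
operators~\eqref{eq:GAP} of the two pairs, with common non-zero real
parameters $\alpha,\alpha_1,\alpha_2$. The following are equivalent:
\begin{itemize}
\item[(a)] the parameters are those in~\eqref{eq:optpar};
\item[(b)] $S_1$ and $S_2$ are linearly convergent with every rate
$\mu\in(\gamma^*,1)$;
\item[(c)] $\gamma(S_1)\le\gamma^*$ and $\gamma(S_2)\le\gamma^*$.
\end{itemize}
\end{thm}
Appendix~\ref{app:unique} contains the proof.

\begin{rem}
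In~\cite[Thm.~2]{FG17}, the parameters are positive and the rate is required
in all three cases $\dim\U<\dim\V$, $\dim\U=\dim\V$ and $\dim\U>\dim\V$.
Theorem~\ref{thm:rate} shows that~\eqref{eq:optpar} is sufficient in each
case. Theorem~\ref{thm:unique} shows that the first and third cases together
make it necessary, even when negative parameters are allowed.
\end{rem}

\begin{rem}
The cosines of the principal angles are the singular values of
$P_\U\colon\V\to\U$. If the largest angle is $\pi/2$, this map and its adjoint
therefore have non-trivial kernels, namely $\V\cap\U^\perp$ and
$\U\cap\V^\perp$. For $\theta_F<\pi/2$, one pair can then play both roles in
Assumption~\ref{ass:pairs}. This gives the variant stated
in~\cite[Rem.~3]{FG17}.
\end{rem}

\section{Comparison with other proofs}

The analyses in~\cite{FG17,FG21,LWZ} start from a simultaneous block form of
$P_\U$ and $P_\V$~\cite[Prop.~3.4]{BauschkeOpt}, a decomposition that goes
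back to Jordan~\cite{Jordan}. The form is stated for $\dim\U\le\dim\V$ and
$\dim\U+\dim\V<n$. In~\cite{FG17,FG21}, the remaining dimensions are reached
by transposing and by embedding in a larger space, and the eigenvalues of all
blocks are computed. The present proof uses a single invariant plane, which
comes directly from the definition of $\theta_F$.

The larger saving is in the uniqueness statement. The proof in~\cite{FG17}
assumes $\alpha_1\ge\alpha_2$, fixes the trial value
$\alpha=\alpha^*/\alpha_1$, and forms a shifted $2\times2$ matrix. One lemma
computes its trace and determinant, and a second solves the polynomial
inequalities that place its spectrum in the left half-plane. Larger and
smaller values of $\alpha$ are then treated separately. Here, these steps are
replaced by the single line~\eqref{eq:squeeze} and its case of equality.
The identity $\det(I-T_F)=\alpha_1\alpha_2s^2$ does occur
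in~\cite[App.~A.3]{FG17}, but it serves there only to exclude the eigenvalue
$1$.

The same identity also limits what can be gained on one fixed pair from
knowing the largest principal angle $\theta_p$. The singular vectors for
$\cos\theta_p$ satisfy~\eqref{eq:pair} with $\cos\theta_p$ in place of $c$, so
Proposition~\ref{prp:plane} holds for this angle too. If
$K:=|\alpha^2\alpha_1\alpha_2|\ne0$ and $r:=\gamma(S)<1$,
then~\eqref{eq:prod} gives $(1-r)^2\le K\sin^2\theta_F$ and
$K\sin^2\theta_p\le(1+r)^2$. Hence
\[
\gamma(S)\ge\frac{\sin\theta_p-\sin\theta_F}{\sin\theta_p+\sin\theta_F}
\]
for all non-zero parameters. The right-hand side is the rate obtained
in~\cite{PengYin} with $\alpha=1$, so varying $\alpha$ cannot improve on it.

\section{Conclusions}

We gave a short proof that the parameters of F\"alt and Giselsson attain the
rate $\gamma^*$, and that no other parameters do so for both orderings of the
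dimensions. The obstruction to a better rate lies in four eigenvalues, which
are tied together by the product formula~\eqref{eq:prod}.

\appendix
\section{Appendix}

In both proofs we write $\omega:=\alpha^*$ and $g:=\gamma^*\in[0,1)$. These
numbers satisfy
\begin{equation}\label{eq:const}
\omega=1+g,\qquad \omega s=1-g,\qquad \omega^2c^2=(1+g)^2-(1-g)^2=4g.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

The operator $S=P_\U^\omega P_\V^\omega$ is the identity on $\U\cap\V$ and
preserves $\W$. We claim that $\rho(S|_\W)\le g$. Let $Sx=\lambda x$ with
$0\ne x\in\W+i\W$, and put $y:=P_\V^\omega x$, $v:=P_\V x$ and $u:=P_\U y$.
The two half-steps of the iteration read
\[
y=\omega v-gx,\qquad \lambda x=\omega u-gy.
\]
If $v=0$, then $|\lambda|\norm{x}=\norm{P_\U^\omega y}\le\norm{y}=g\norm{x}$,
because $P_\U^\omega=P_\U-g(I-P_\U)$ has norm at most $1$. So let $v\ne0$.

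Applying $P_\V$ to the first equation and $P_\U$ to the second gives
$P_\V y=v$ and $\lambda P_\U x=u$. Applying $\lambda P_\U$ to the first and
$P_\V$ to the second then gives
\[
(\lambda+g)u=\lambda\omega P_\U v,\qquad (\lambda+g)v=\omega P_\V u.
\]
Thus $(\lambda+g)^2v=\lambda\omega^2P_\V P_\U v$, and the inner product with
$v$ yields Young's relation
\[
(\lambda+g)^2=t\lambda,\qquad
t:=\omega^2\,\frac{\norm{P_\U v}^2}{\norm{v}^2}.
\]
By Fact~\ref{fct:angle}, applied to the real and imaginary parts of $v$, we
have $0\le t\le\omega^2c^2=4g$. This real quadratic equation in $\lambda$ has
discriminant $t(t-4g)\le0$. Its roots are therefore complex conjugates with
product $g^2$, so $|\lambda|=g$. The claim follows.

Hence the fixed-point set is $\U\cap\V$ and $\gamma(S)\le g$. Since
$S^k-P_{\U\cap\V}=S^kP_\W$, the norm bound is Fact~\ref{fct:rate} applied to
$S|_\W$. Finally, by~\eqref{eq:const}, the right-hand sides of~\eqref{eq:sum}
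and~\eqref{eq:prod} are $2(1-g)$ and $(1-g)^2$. So $\lambda_1=\lambda_2=g$,
and $\gamma(S)=g$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

Theorem~\ref{thm:rate} gives (a)$\Rightarrow$(b), and Fact~\ref{fct:rate}
gives (b)$\Rightarrow$(c). Assume (c), so that every eigenvalue of $S_1$ or
$S_2$ other than $1$ lies in the disc $|z|\le g$.

On $\U_1\cap\V_1^\perp$, the operator $S_1$ is multiplication by
$1-\alpha\alpha_1$. On $\V_2\cap\U_2^\perp$, the operator $S_2$ is
multiplication by $1-\alpha\alpha_2$. Let $\lambda_1,\lambda_2$ be the
eigenvalues of $S_1$ from Proposition~\ref{prp:plane}. The
product~\eqref{eq:prod} is non-zero, so none of these four eigenvalues is $1$,
and all four lie in the disc. In particular,
$0<\alpha\alpha_j\le1+g=\omega$ for $j=1,2$, and
\begin{equation}\label{eq:squeeze}
(1-g)^2\le|1-\lambda_1|\,|1-\lambda_2|
=(\alpha\alpha_1)(\alpha\alpha_2)s^2\le\omega^2s^2=(1-g)^2.
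\end{equation}
Both inequalities are thus equalities. The first forces
$\lambda_1=\lambda_2=g$, since $g$ is the unique point of the disc nearest to
$1$. The second forces $\alpha\alpha_1=\alpha\alpha_2=\omega$.
Now~\eqref{eq:sum} becomes
\[
2(1-g)=2\omega-\frac{\omega^2c^2}{\alpha}=2(1+g)-\frac{4g}{\alpha}.
\]
Since $\theta_F<\pi/2$, we have $g>0$. Hence $\alpha=1$ and
$\alpha_1=\alpha_2=\omega$, which is (a).\hfill$\Box$

\end{document}
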